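# How Much Can Interaction Improve Estimation from a Manipulable Input? Exact Bounds for Flat Distortion Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal estimates an agent's quality under squared loss, using an input that the risk-neutral agent can distort at a private flat cost. Let $\ell_M$ be the excess error of the best function of the input, as a fraction of the variance that the undistorted input would explain. We determine how far this error can fall if the principal may also exchange messages with the agent and make random requests. With two types the error is at least $\ell_M^2$, and this is sharp for every prior and every $\ell_M\in(0,1)$. With an arbitrary finite number of types, whose cost distributions may differ, the sharp bound is an explicit function lying between $\ell_M^2/2$ and $\ell_M^2$.

## 1 Introduction

A search engine that predicts an ad's click-through rate (CTR) from its landing page gives the advertiser a reason to change the page. The source paper [1] studies this problem with two types of ad and a private cost of distortion. It shows that the best function of the landing page is a weighted average $\alpha E[y|x]+(1-\alpha)E[y]$.

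The search engine is not confined to functions of the landing page, however. It can ask questions, and it can request that a page be shown some of the time. Since all advertisers want a high estimate, this may seem useless. The following example shows otherwise.

**Example 1** *Half of all ads have CTR 2 and half have CTR 3, in percent. High ads naturally use the high landing page. One advertiser in seven can switch pages at cost $1/2$, and the rest at cost $100$. Each advertiser maximizes his estimate minus his cost. Ignoring the page gives squared error $1/4$. The best functions of the page either deter all distortion, with estimates $2.25$ and $2.75$, or tolerate it, with estimates $2$ and $2.875$. Both leave 25% of the error.*

*Now offer three options: an estimate of $2.94$ for always showing the high page, $2.45$ for showing it 1% of the time, and $2$ for never showing it. High ads take the first, low ads with cheap distortion take the second, and the other low ads take the third. About 6.5% of the error remains.*

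Here the relative error falls from $1/4$ almost to $1/16$. In what follows we show that squaring is the limit. In the two-type model of [1], no mechanism has relative error below $\ell_M^2$ (Proposition 4), and for suitable cost distributions three options come arbitrarily close (Proposition 5). We then allow any finite number of types, with flat costs whose distribution may depend on the type. The exact limit becomes
$$\Phi(\ell_M)=b^2(3-2b)-(1-b^2)\,s\,(3+s),\qquad b=\sqrt{\ell_M},\quad s=2b-2\ln(1+b) \tag{1}$$
(Propositions 6 and 8). Finally, with two types and a continuous positive cost density, some mechanism is strictly better in expectation than the optimum of [1] for both parties (Proposition 11).

Frankel and Kartik [2] and Ball [3] study the under-use of manipulable data with linear rules. Lam [4] finds the optimal nonlinear rule when some agents manipulate for free and the others are honest. Our Lemma 2 shares with [4] the device of first fixing the top estimate.

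The closest work is by Perez-Richet and Skreta [5]. Following Myerson [6], they formulate mechanisms with messages and random requests for falsifiable evidence. They show that under separability assumptions messages are unnecessary when requests are deterministic, and they give an example in which random requests help. Random requests also appear in Glazer and Rubinstein [7]. The idea is therefore not new, and our contribution is its exact worst-case value for estimation. We know of no earlier bound on this value.

Our Lemma 3 is a form of the classical decomposition of a lottery menu into posted prices [8, 9]. That decomposition makes lotteries worthless to a risk-neutral seller of one good, although they can be very valuable with several goods [10]. They help here because squared error rewards averaging.

## 2 The Model

An agent has a type $\theta$ in a finite set $\Theta$, drawn with probability $p_\theta>0$, and a cost $c>0$. Both are private. Write $F_\theta(z)=\Pr[c<z\mid\theta]$. The principal estimates a characteristic $y$ of finite variance. Given $\theta$, it is independent of $c$ and of everything the parties do. Let $\mu_\theta=E[y|\theta]$, and assume $V=\operatorname{Var}(\mu_\theta)>0$.

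The agent makes a report $x\in\Theta$, receives an estimate $\hat y$, and maximizes the expectation of $\hat y-c\,1_{\{x\ne\theta\}}$. The principal's mean squared error is the constant $E[\operatorname{Var}(y|\theta)]$ plus the *loss*
$$L=E[(\hat y-\mu_\theta)^2].$$
We call $L/V$ the *relative error*. It is unchanged if $y$, $\hat y$ and $c$ are rescaled together, or if $y$ and $\hat y$ are shifted together.

An *estimation function* is a map $\hat y(x)$ to which the principal commits. An agent who is indifferent under such a function reports honestly. Let $L_M$ be the infimum of the loss over estimation functions, and let $\ell_M=L_M/V\in[0,1]$. The model of [1] has two types and a common cost distribution with positive density.

A *mechanism* is a nonempty closed menu of options $(\pi,t)$, where $\pi$ is a distribution over reports and the estimates $t$ are bounded above. The agent picks an option maximizing $t-c(1-\pi(\theta))$ and receives $\hat y=t$. Our lower bounds hold however ties among options are broken. We write $\delta_x$ for the point mass at $x$.

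Lower bounds for mechanisms apply to every procedure built from messages, randomization and one report. To see this, associate with each $(\theta,c)$ the distribution $\pi$ of his equilibrium report and his expected estimate $t$. Any agent can imitate any other at cost at most $c$. So the estimates $t$ are bounded above, and each agent's pair is optimal for him in the closure of the set of pairs. Replacing $\hat y$ by $t$ does not increase the loss, by Jensen's inequality.

Conversely, a finite menu that has an option with $\pi=\delta_\theta$ for every $\theta$ can be run in either of two ways.

- *Random requests.* The agent names an option and the principal requests a report drawn from $\pi$. Compliance earns $t$. Refusal earns a default low enough that any plan involving refusal is worse than the honest option.
- *Divisible traffic.* Suppose the advertiser can split his traffic among pages at proportional cost, and the split is observed. Then the split $\pi$ earns $t$, and splits not on the menu earn the menu's lowest estimate. This needs no messages and no low default.

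## 3 Results

Section 3.1 gives a formula for $L_M$. Section 3.2 bounds the loss of a mechanism and settles the two-type case. Section 3.3 treats many types, and Section 3.4 turns to the agent's payoff.

### 3.1 Estimation Functions

For $\gamma\le0$ let $J_\theta(\gamma)=\gamma^2$. For $\gamma>0$ let
$$J_\theta(\gamma)=\inf_{0\le d\le\gamma}\left\{F_\theta(d)\gamma^2+(1-F_\theta(d))(\gamma-d)^2\right\}.$$

**Lemma 2** *On $\gamma>0$, the ratio $J_\theta(\gamma)/\gamma^2$ is nondecreasing and at most $F_\theta(\gamma)$. Moreover,*
$$L_M=\inf_{\tau\in\mathbb R}\sum_\theta p_\theta J_\theta(\tau-\mu_\theta),$$
*and $\tau$ may be restricted to $[\min\mu_\theta,\max\mu_\theta]$.*

**Proof.** Substituting $d=\lambda\gamma$ gives
$$J_\theta(\gamma)/\gamma^2=\inf_{0\le\lambda\le1}\{(1-\lambda)^2+\lambda(2-\lambda)F_\theta(\lambda\gamma)\}, \tag{2}$$
which proves the first claim. The sum in the lemma is therefore nondecreasing for $\tau\ge\max\mu_\theta$. It is decreasing for $\tau\le\min\mu_\theta$.

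Take an estimation function with top estimate $\tau$. Put $d=\tau-\hat y(\theta)\geq 0$ and $\gamma=\tau-\mu_\theta$. Type $\theta$ distorts exactly when $c<d$, and then receives $\tau$. Its loss is $F_\theta(d)\gamma^2+(1-F_\theta(d))(\gamma-d)^2$. This is at least $\gamma^2$ if $\gamma\le0$, and at least $F_\theta(\gamma)\gamma^2$ if $d>\gamma>0$. So it is always at least $J_\theta(\gamma)$.

Conversely, for $\tau\le\max\mu_\theta$, give the types with $\mu_\theta\ge\tau$ the gap $d=0$, and give every other type a nearly optimal gap. The resulting function has top estimate $\tau$ and loss arbitrarily close to the sum. ∎

### 3.2 Estimation Mechanisms

Fix a mechanism. Let $\bar t$ be its highest estimate, and let $I_\theta=E[(t-\mu_\theta)^2\mid\theta]$.

**Lemma 3** *Fix $\theta$ and put $g=\bar t-\mu_\theta$. If $g\le0$, then $I_\theta\ge g^2$. If $g>0$, then $I_\theta\ge E[(g-c)_+^2\mid\theta]$, and there is a nondecreasing $k:(0,\infty)\to(0,\infty]$ such that*
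$$\int_0^\infty\frac{dv}{k(v)}\le1\qquad\text{and}\qquad I_\theta\ge\int_0^g2(g-v)F_\theta(k(v))\,dv.$$

**Proof.** Suppose that at cost $c$ type $\theta$ receives $\bar t-D(c)$ and reports honestly with probability $r(c)$. Then $I_\theta=E[(g-D(c))^2\mid\theta]$. Comparison with the top option gives $0\le D(c)\le c$, which proves the first two bounds.

For $c<c'$, optimality of the two choices gives
$$c\,(r(c')-r(c))\le D(c')-D(c)\le c'\,(r(c')-r(c)).$$
Thus $r$ and $D$ are nondecreasing. Let $k(v)=\inf\{c:D(c)>v\}\ge v$, and fix $\rho>1$. For each integer $j$ we have $k\ge\rho^j$ on $[D(\rho^j),D(\rho^{j+1}))$. This interval therefore contributes at most $\rho\,(r(\rho^{j+1})-r(\rho^j))$ to $\int dv/k$. Outside these intervals $k=\infty$. Summing over $j$ and letting $\rho\downarrow1$ gives $\int dv/k\le1$.

Finally, $(g-D)^2\ge\int_0^g2(g-v)1_{\{D\le v\}}dv$, and $c<k(v)$ implies $D(c)\le v$. Taking expectations gives the last bound. ∎

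We will use the lemma together with the following observation. Let $w>0$ and $0\le v_1\le v_0\le g$, and suppose that $\int_0^{v_0}(w-F_\theta(k(v)))_+dv\le wv_1$. Then
$$\int_0^{v_0}2(g-v)F_\theta(k(v))\,dv\ \ge\ w\left[(g-v_1)^2-(g-v_0)^2\right]. \tag{3}$$
Indeed, the shortfall $(w-F_\theta(k))_+$ is at most $w$, and the weight $2(g-v)$ is nonnegative and decreasing. So the weighted shortfall is at most $w\int_0^{v_1}2(g-v)dv$.

From now on, given $b\in(0,1)$, we write $a=1-b$ and $h=1-b^2$.

**Proposition 4** *With two types, every mechanism has relative error at least $\ell_M^2$.*

**Proof.** Normalize $\mu_0=0$ and $\mu_1=1$. Write $p=p_1$, $q=p_0$ and $F=F_0$, so that $V=pq$. Fix $b\in(0,1)$ with $b^2\le\ell_M$. It suffices to show $L\ge pqb^4$. Put
$$z^*=1-qb^2,\qquad w=pb^2/z^*.$$
Then
$$w\le b^2,\qquad z^*=\frac p{p+qw},\qquad \frac w{p+qw}=b^2,\qquad (1-w)z^*=h.$$

We claim that
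$$F(z)\ge w(1-a/z)\quad\text{for all }z>0. \tag{4}$$
This is trivial for $z\le a$. The estimation function with $\hat y(0)=0$ and $\hat y(1)=z^*$ has loss $p(1-z^*)^2+qF(z^*)(z^*)^2$. This equals $pqb^2$ when $F(z^*)=w$. Hence $F(z^*)\ge w$, which gives (4) for $z\ge z^*$.

Now let $a<z<z^*$, and suppose that $F(z)<m$, where $m=w(1-a/z)$. Put
$$R=z(1-m)=a+(1-w)(z-a),\qquad\tau=p+qR.$$
Then $\tau-z\ge p-z(p+qw)>0$. So the function with $\hat y(1)=\tau$ and $\hat y(0)=\tau-z$ has loss at most
$$\begin{aligned}p(1-\tau)^2+q\left[m\tau^2+(1-m)(\tau-z)^2\right]&=pq\left[(1-R)^2+\tfrac{b^2}{h}R(R-a)\right]\\&=pq\left[b^2-(R-a)\left(1+b-\tfrac Rh\right)\right].\end{aligned}$$
Since $a<R<h+wa\le h(1+b)$, this is less than $pqb^2$. The contradiction proves (4).

Consider any mechanism. By (4), $(w-F(k(v)))_+\le wa/k(v)$, whose integral is at most $wa$. If $\bar t>a$, apply (3) with $v_0=g=\bar t$ and $v_1=a$. In all cases we obtain $I_0\ge w(\bar t-a)_+^2$. Also $I_1\ge(1-\bar t)_+^2$. Since $(1-\bar t)_++(\bar t-a)_+\ge b$, Cauchy–Schwarz gives
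$$L\ge p(1-\bar t)_+^2+qw(\bar t-a)_+^2\ge\frac{pqw}{p+qw}\,b^2=pqb^4.\qquad∎$$

The bound is sharp within the model of [1].

**Proposition 5** *Fix two types with any prior, and let $\ell\in(0,1)$ and $\varepsilon>0$. There is a common cost distribution, with a continuous positive density on $(0,\infty)$, for which $|\ell_M-\ell|<\varepsilon$ and a three-option mechanism has relative error below $\ell^2+\varepsilon$.*

**Proof.** Take $b=\sqrt\ell$ and keep the notation of the last proof. For $0<\kappa<1/2$, let the cost be $a$ with probability $w$ and $2/\kappa$ otherwise. For $\tau\in[0,1]$ we have $J_0(\tau)=\min\{(\tau-a)_+^2,\,w\tau^2\}$. For either branch, the minimum over $\tau$ of the sum in Lemma 2 is $pqb^2$. Hence $\ell_M=\ell$.

Put $\bar t=a+bz^*\in(a,1)$ and offer
$$(\delta_1,\ \bar t),\qquad\big((1-\kappa)\delta_0+\kappa\delta_1,\ \bar t-(1-2\kappa)a\big),\qquad(\delta_0,\ 0).$$
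Type 1 takes the first option. Type 0 with cost $a$ gets payoffs $\bar t-a$, $\bar t-a+\kappa a$ and $0$, and takes the second. Type 0 with cost $2/\kappa$ gets a negative payoff from the first two, and takes the third. All of these preferences are strict. As $\kappa\to0$ the loss tends to
$$b^2\left[p(1-z^*)^2+qw(z^*)^2\right]=pqb^4.$$

To obtain a density, replace each atom by a narrow continuous bump just below it, and mix in an exponential distribution with weight $\beta$. The new distribution function is at least $1-\beta$ times the old one. So $\ell_M\ge(1-\beta)\ell$, by (2) and Lemma 2. The strict preferences persist on the bumps, so the loss of the menu changes by $O(\beta)$. As $\kappa,\beta\to0$ its relative error tends to $\ell^2$, and Proposition 4 then forces $\ell_M\to\ell$. ∎

### 3.3 Many Types

With more types, the bound $\ell_M^2$ can fail. Its replacement is the function $\Phi$ in (1), whose properties we record first.

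We have $\Phi(0)=0$ and $\Phi(1)=1$. Since $s=\int_0^b\frac{2z}{1+z}dz$, differentiation gives
$$\Phi'(b^2)=N,\qquad\text{where } N=s(1+2b+s).$$
Thus $\Phi$ is strictly increasing and convex. Clearly $s\le b^2$, and Jensen's inequality gives $s\ge3b^2/(3+2b)$. It follows that $N\ge b^2$ and that
$$s(3+s)\ge\frac{9b^2(3+2b+b^2)}{(3+2b)^2}\ge\frac{b^2(3+b)}{1+b}.$$
Integrating the first of these bounds, and substituting the second in (1), yields
$$\ell^2/2\le\Phi(\ell)\le\ell^2. \tag{5}$$

**Proposition 6** *With any finite number of types and any cost distributions $F_\theta$, every mechanism has relative error at least $\Phi(\ell_M)$.*

**Proof.** Fix $b\in(0,1)$ with $b^2\le\ell_M$. By continuity it suffices to prove the bound $\Phi(b^2)$. We compare the mechanism, one type at a time, with an average of estimation functions that have different top estimates $\tau$. Put
$$T=h(1+s),\qquad K=a(2T-a),\qquad B=N+K-1.$$
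Let $\nu$ be the measure on $[a,h]$ with density $2(T-\tau)/\tau^2$ and an additional atom of mass $s^2$ at $h$. Using $2\ln(h/a)=2b-s$, integration gives
$$\int d\nu=N,\qquad\int\tau\,d\nu=T-K,\qquad\int_{\tau\ge z}\tau^2d\nu=(T-z)^2\quad(a\le z\le h). \tag{6}$$
Since $(T-a)^2=T^2-K$, it follows that for every real $\mu$,
$$\int(\tau-\mu)^2d\nu=(T-\mu)^2+B\mu^2-K(1-\mu)^2. \tag{7}$$

Substitution shows that $Nb^2-B=\Phi(b^2)$. So $\lambda\mapsto N\lambda-B$ is a tangent to $\Phi$, and by convexity and (5) it lies below $\lambda^2$ on $[0,1]$. Also $T/a=(1+b)(1+s)$ lies in $[1,3.23]\subset[2-\sqrt2,2+\sqrt2]$. These two facts give
$$B\ge\lambda(N-\lambda)\ \text{ for all }\lambda\in[0,1],\qquad T^2\le2K. \tag{8}$$
In particular $B\ge0$, $B\ge N-1$ and $K>0$.

The main step is the following lemma.

**Lemma 7** *If $\bar t=T$, then every type satisfies*
$$\int J_\theta(\tau-\mu_\theta)\,d\nu(\tau)\le I_\theta+B\mu_\theta^2.$$

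**Proof.** We drop the subscript $\theta$. If $\mu\ge T$, the claim follows from (7) and $I\ge(T-\mu)^2$.

Suppose next that $0\le\mu<T$. Since $(\mu-\tau)_+\le(\mu/T)(T-\tau)$, the range $\tau\le\mu$ contributes at most $(\mu/T)^2\int(T-\tau)^2d\nu$. By (7) this is at most $B\mu^2$. For $\tau>\mu$, Lemma 2 gives $J(\tau-\mu)\le\tau^2F(\tau-\mu)$. By (6) and Lemma 3, this range contributes at most
$$E\int_{\tau>c+\mu}\tau^2d\nu\le E[(T-\mu-c)_+^2]\le I.$$

It remains to treat $\mu=-\sigma<0$. Put $g=T+\sigma$, take $k$ from Lemma 3, and set $k(v)=0$ for $v\le0$.

*Step 1: a common scale.* Let $\tau(u)$, for $0\le u\le N$, be the continuous nonincreasing function that carries Lebesgue measure to $\nu$. Define
$$\gamma(u)=\tau(u)+\sigma,\qquad e(u)=\Big(\int_0^u\gamma^2\Big)^{1/2},\qquad v(u)=g-e(u).$$
We must show that $\Delta=\int_0^NJ(\gamma(u))du-I$ is at most $B\sigma^2$. By (6), $\int_0^u\tau^2\le(T-\tau(u))^2$. Minkowski's inequality then gives $e(u)\le T-\tau(u)+\sigma\sqrt u$. Equivalently,
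$$\gamma(u)\le v(u)+\sigma\sqrt u. \tag{9}$$

*Step 2: splitting the integral.* Let $u_0$ be the infimum of those $u$ with $k(v(u))<\gamma(u)$, or $N$ if there are none. Put $v_0=v(u_0)$ and $\gamma_0=\gamma(u_0)$. For $u<u_0$ we have $v(u)>0$, so $v_0\ge0$. For such $u$, Lemma 2 also gives $J(\gamma(u))\le\gamma(u)^2F(k(v(u)))$. Since $\gamma^2du=-2(g-v)dv$,
$$\int_0^{u_0}J(\gamma(u))\,du\le\int_{v_0}^g2(g-v)F(k(v))\,dv. \tag{10}$$
If $u_0=N$, then $\Delta\le0$ by Lemma 3. Otherwise write $J(\gamma_0)=\xi^2\gamma_0^2$ with $\xi\in[0,1]$. The monotonicity in Lemma 2 gives
$$\int_{u_0}^NJ(\gamma(u))\,du\le\xi^2\left[e(N)^2-(g-v_0)^2\right]. \tag{11}$$
If $\xi=0$, then again $\Delta\le0$. So assume $\xi>0$.

*Step 3: the mechanism's loss below $v_0$.* There are points $u\ge u_0$ arbitrarily near $u_0$ with $k(v(u))<\gamma(u)\le\gamma_0$. Hence $k\le\gamma_0$ on $(0,v_0)$. With $\eta=\gamma_0-v_0$, Lemma 3 and (9) give
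$$0\le\int_0^{v_0}\Big(\frac{\gamma_0}{k(v)}-1\Big)dv\le\eta\le\sigma\sqrt{u_0}. \tag{12}$$

We claim that for $0<z\le\gamma_0$,
$$\xi^2-F(z)\le\xi(1-\xi)\Big(\frac{\gamma_0}z-1\Big). \tag{13}$$
Put $\zeta=1-z/\gamma_0$, so that the right side is $\xi(1-\xi)\zeta/(1-\zeta)$. If $\zeta\ge\xi$, this is at least $\xi^2$. If $\zeta<\xi$, the choice $d=z$ in $J(\gamma_0)$ gives $\xi^2\le F(z)+(1-F(z))\zeta^2$. Therefore $\xi^2-F(z)\le(1-\xi^2)\zeta^2/(1-\zeta^2)$, and (13) follows from $\zeta/(1+\zeta)\le\xi/(1+\xi)$.

By (12) and (13), inequality (3) applies with $w=\xi^2$ and
$$v_1=\min\{v_0,\ \eta(1-\xi)/\xi\}.$$
Combining it with (10), (11) and Lemma 3 yields
$$\Delta\le\xi^2Q,\qquad\text{where } Q=e(N)^2-(g-v_1)^2.$$

*Step 4: bounding $Q$.* We may assume $Q>0$. Then $v(N)<v_1\le v_0$, so $v_1=v(u_1)$ for some $u_1\in[u_0,N)$. Put $Z=v_1+\sigma\sqrt{u_1}$. By (9), $Z\ge\gamma(u_1)>0$. By (12), $\xi v_1\le(1-\xi)\sigma\sqrt{u_1}$, which says that $\xi Z\le\sigma\sqrt{u_1}$. Thus $\Delta\le\sigma^2u_1Q/Z^2$, and it suffices to prove $u_1Q\le BZ^2$.

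We have $Q=\int_{u_1}^N\gamma^2\le(N-u_1)Z^2$, which settles the case $u_1(N-u_1)\le B$.

In the other case, (8) shows that both $u_1$ and $N-u_1$ exceed 1. Hence $1<u_1<N-1\le B$. By (7), $e(N)^2\le g^2+B\sigma^2-K$. By (8), $2Tv_1-2v_1^2\le T^2/2\le K$. Consequently
$$Q\le B\sigma^2+2\sigma v_1+(2Tv_1-v_1^2-K)\le B\sigma^2+2\sigma v_1+v_1^2.$$
Multiplying by $u_1$ and using $\sqrt{u_1}\le u_1\le B$ gives $u_1Q\le BZ^2$. ∎

We now finish the proof of the proposition. We may assume $L<\infty$ and $E[y]=0$. Adding a constant to every estimate changes no choice, and the best constant makes $E[t]=0$, so assume this too. Then $\bar t\ge0$. If $\bar t=0$, then $t=0$ almost surely and the relative error is 1. Otherwise, rescale so that $\bar t=T$. Lemmas 2 and 7 give
$$NL_M\le\sum_\theta p_\theta\int J_\theta(\tau-\mu_\theta)\,d\nu\le L+BV.$$
Hence $L/V\ge Nb^2-B=\Phi(b^2)$. ∎

The next proposition shows that no point of this curve can be raised.

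**Proposition 8** *Let $\ell\in(0,1)$ and $\varepsilon>0$. There is an environment with finitely many types, and type-dependent costs with continuous positive densities, in which $|\ell_M-\ell|<\varepsilon$ and a finite mechanism has relative error below $\Phi(\ell)+\varepsilon$.*

**Proof.** Take $b=\sqrt\ell$ and $T=h(1+s)\in(h,1)$. Define $W(z)=(b^2-(1-z)^2)/z^2$ on $[a,h]$. Extend it by $0$ to the left and by $W(h)=b^2/h$ to the right. Then
$$(1-z)^2+z^2W(z)\ge b^2\quad\text{for all }z. \tag{14}$$
For $z\ge h$ this holds because the left side is $b^2+(z-h)^2/h$, and elsewhere it is immediate.

On $[a,h]$ we have $W'(z)=2(h-z)/z^3\ge0$. Integration gives $\int z\,dW=s$ and $\int z^2dW=2ab^2-hs$. Therefore
$$(1-T)^2+\int(T-z)^2dW(z)=\Phi(\ell). \tag{15}$$

Take an equally spaced grid $a=c_1<\dots<c_{n+1}=h$, and put $w_i=W(c_{i+1})-W(c_i)$. Fix small $\kappa,\beta>0$ and a weight $\omega\ge W(h)/\beta^2$. There is one type $*$ with mean 1, weight 1 and cost 1. There are also types $i=1,\dots,n$, each with mean 0 and weight $\omega$. Within type $i$, weight $w_i$ has cost $c_i$ and the remainder has cost $2/\kappa$. Probabilities are proportional to weights. We multiply all losses and $V$ by the total weight, so that $V=n\omega/(1+n\omega)$.

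For $\tau\in[0,1]$ we have $\omega J_i(\tau)=\min\{\omega(\tau-c_i)_+^2,\ w_i\tau^2\}$. This equals $w_i\tau^2$ whenever $c_i<\tau-\beta$. Also $\sum_{c_i<z}w_i\ge W(z)$ for all $z$. Lemma 2 and (14), applied at $z=\tau-\beta$, now give
$$L_M\ge\inf_{0\le\tau\le1}\left\{(1-\tau)^2+\tau^2W(\tau-\beta)\right\}\ge b^2-3\beta.$$

Offer $(\delta_*,T)$ and, for each $i$, the two options
$$\big((1-\kappa)\delta_i+\kappa\delta_*,\ T-(1-2\kappa)c_i\big),\qquad(\delta_i,\ 0).$$
Type $*$ takes $(\delta_*,T)$. For type $i$, an option with index $j\ne i$ costs the full $c$ and is worse than $(\delta_*,T)$. As in Proposition 5, the cheap agents of type $i$ strictly prefer their lottery, and the expensive ones strictly prefer $(\delta_i,0)$. The loss is
$$(1-T)^2+\sum_iw_i\big(T-(1-2\kappa)c_i\big)^2.$$

Let $n,\omega\to\infty$ and $\kappa,\beta\to0$, and smooth the atoms as in Proposition 5 with a vanishing effect on the relative error. Then $V\to1$ and $\liminf\ell_M\ge\ell$. By (15), the relative error of the menu tends to $\Phi(\ell)$. Since $\Phi$ is continuous and strictly increasing, Proposition 6 forces $\ell_M\to\ell$. ∎

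Call $V-L$ the *explained variance*.

**Corollary 9** *With two types, a mechanism explains at most $2$ times as much variance as the best estimation function. With any finite number of types and type-dependent flat costs, it explains at most*
$$(2-2\ln2)(5-2\ln2)\approx2.218$$
*times as much, and its relative error is at least $\frac12\ell_M^2$. All three constants are best possible.*

**Proof.** We have $1-\ell^2\le2(1-\ell)$. By convexity, $1-\Phi(\ell)\le\Phi'(1)(1-\ell)$, and $\Phi'(1)$ is the displayed constant. Both inequalities are asymptotically tight as $\ell\to1$. The lower bound in (5) is asymptotically tight as $\ell\to0$, because $N/b^2\to1$. Now apply Propositions 4, 5, 6 and 8. ∎

The assumption that all false reports cost an agent the same amount cannot simply be dropped.

**Example 10** *Let $n\ge2$. Type $0$ has probability $1/2$ and mean $1$. Types $1,\dots,n$ each have probability $1/(2n)$ and mean $0$. All reports are free, except that type $i\ge1$ pays $2n$ to report its cyclic successor in $\{1,\dots,n\}$.*

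*Under any estimation function, all types except at most one low type obtain the top estimate. Hence $\ell_M\ge(2n-2)/(2n-1)$. Now offer the estimate $1$ for a uniformly random report in $\{1,\dots,n\}$, and the estimate $0$ for the report $0$. The first option costs every low type $2$, so only type $0$ takes it. The relative error is $0$.*

### 3.4 Agent Surplus

Proposition 5 uses a special cost distribution. Some improvement is available much more generally, and it need not reduce the agent's expected payoff.

**Proposition 11** *Suppose there are two types and the low type's cost has a continuous positive density $f$ on $(0,\infty)$. Let $\hat y_M$ be an optimal estimation function. Some three-option mechanism has both a strictly smaller loss and a strictly larger expected agent payoff than $\hat y_M$.*

**Proof.** Normalize as in Proposition 4. Put $\tau=\hat y_M(1)$ and $d=\tau-\hat y_M(0)$. If $d\le0$, the estimate has nonpositive covariance with $\mu_\theta$, so $L\ge V$. But the top estimate $p$ with a small positive gap has $L<V$. Hence $d>0$. As noted in [1], optimality also gives $E[\hat y_M]=E[y]$.

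For small $\varepsilon>0$, offer
$$(\delta_1,\ \tau),\qquad\big(\tfrac12\delta_0+\tfrac12\delta_1,\ \tau-\tfrac d2+\varepsilon\big),\qquad(\delta_0,\ \tau-d+\varepsilon).$$
Type 1 takes the first option. Type 0 takes the first if $c<d-2\varepsilon$, the second if $d-2\varepsilon<c<d$, and the third if $c>d$.

Without the middle option, this is the estimation function with gap $d-\varepsilon$. Its loss is $L_M+o(\varepsilon)$, because the loss is differentiable in the gap and is minimized at $d$. The middle option draws mass $qf(d)\varepsilon+o(\varepsilon)$ from each of the other two. This changes the loss by
$$qf(d)\varepsilon\left[2(\tau-\tfrac d2)^2-\tau^2-(\tau-d)^2\right]+o(\varepsilon)=-\tfrac12qf(d)d^2\varepsilon+o(\varepsilon).$$
So the loss is below $L_M$ for small $\varepsilon$.

Now shift all estimates so that their mean is $E[y]$. This changes no choice and does not increase the loss. The expected estimate is then the same as under $\hat y_M$. Low types with $d-2\varepsilon<c<d$ pay $c/2$ in place of $c$, and almost all other agents pay what they paid before. The expected agent payoff is therefore strictly larger. ∎

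## 4 Conclusion

The weighted average of [1] is the best function of a binary manipulable input, but a principal who can request random or partial distortion can do better. Under flat costs, the most she can achieve with two types is to square the relative error. With arbitrarily many types and type-dependent cost distributions, the exact limit is $\Phi(\ell_M)$. If all types must share one cost distribution, our results place the limit between $\Phi(\ell_M)$ and $\ell_M^2$, and we leave its exact value open.
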